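\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ps}{p_{\sigma^2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Mixing Rates for Langevin Dynamics\\ under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics for a Gaussian-smoothed data distribution mixes at a rate set by its log-Sobolev constant. Block, Mroueh, Rakhlin and Ross stated bounds on this constant, for data on a $d'$-dimensional manifold, that are free of the ambient dimension but exponential in $d'$. We observe that those bounds fail without control of the size of the manifold. We then determine the worst case under the standard form of the manifold hypothesis, with volume at most $V$ and reach at least $\tau$. For uniform data and noise level $\sigma$, the constant is at most $2\sigma^2+\ell^2/\pi$, where $\ell=V/(|S^{d'-1}|\tau^{d'-1})$. As $\sigma\to0$, the worst case is exactly the constant of a cylinder closed by two hemispheres. For log-Lipschitz densities we find the small-noise worst case exactly for the Poincar\'e constant, and within a universal factor for the log-Sobolev constant. The main step is a sharp isoperimetric comparison with the capped cylinder, valid for every $d'\ge2$ and in every codimension.
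\end{abstract}

\section{Introduction}
Score-based generative models such as that of \cite{SongErmon} run Langevin dynamics on a noised copy of the data distribution. The landscape is nonconvex and high dimensional, so fast mixing calls for an explanation. Boundedness of the data does not supply one. For data in a ball of radius $\rho$ the log-Sobolev constant is dimension-free, but it can be exponential in $\rho^2/\sigma^2$ \cite{Bardet,CCNW}.

Block, Mroueh, Rakhlin and Ross \cite{BMRR} suggested that the explanation is the manifold hypothesis. Their argument bounds the diameter of the data manifold and then applies a curvature--diameter estimate of Wang \cite{Wang}. Estimates of this type are now known in sharp form for the spectral gap \cite{Kroger,BakryQian} and for isoperimetry \cite{Milman}. With no dimension constraint, they are known up to universal factors for the log-Sobolev constant \cite{Calderon}. Once negative curvature is allowed, all of them are necessarily exponential in the diameter.

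In statistics the manifold hypothesis is usually quantified by dimension, volume and reach \cite{FMN}, and much less is known about mixing in that class. Platt and S\'anchez Gal\'an \cite{Platt} bound the spectral gap by passing through a curvature--diameter estimate. An inequality of Divol \cite[Proposition 2.5]{Divol} amounts to a Poincar\'e constant of at most $C_{d',\tau}V^{d'+1}$. The order $V^2$ can be extracted from discretization theorems \cite{Mantuano}, again with an unspecified constant depending on the dimension.

We identify the slowest manifold in this class. It is the \emph{capsule}, a round cylinder of radius $\tau$ closed by two hemispheres. For uniform data, the resulting log-Sobolev bound is quadratic in the normalized volume, has no other dependence on either dimension, and has the optimal constant. Nonuniform data require only a bound on the score, with no bound on its derivative.

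Section~\ref{sec:setup} fixes notation and examines the bounds of \cite{BMRR}. Section~\ref{sec:main} states the results, and Section~\ref{sec:multi} applies them to sampling at several resolutions. The proofs are in the appendices.

\section{Setup and Preliminaries}\label{sec:setup}
For a probability measure $q$ on $\R^d$ or on a Riemannian manifold, let $c_{LS}(q)$ and $c_P(q)$ be the least constants such that
\[
\ent_q(f^2)\le c_{LS}(q)\int|\nabla f|^2dq,\qquad \var_q(f)\le c_P(q)\int|\nabla f|^2dq
\]
for all Lipschitz $f$. On a manifold the gradient is the intrinsic one. We always have $c_{LS}\ge2c_P$. Write $\ps=p*\mathcal N(0,\sigma^2I_d)$. The law $q_t$ of the Langevin diffusion $dX_t=\nabla\log\ps(X_t)\,dt+\sqrt2\,dW_t$ satisfies
\begin{equation}\label{eq:decay}
\KL(q_t\|\ps)\le e^{-4t/c_{LS}(\ps)}\KL(q_0\|\ps).
\end{equation}
See \cite[Chapter 5]{BGL} for these facts.

Suppose that $p$ lives on a closed connected $d'$-dimensional submanifold with $\ric\succeq-K$, and that $\nabla\log p$ is $L$-Lipschitz and bounded by $B$. Let $\ric_-$ be the least Ricci eigenvalue, and let $\kappa$ be the largest average of $(d'-1-\ric_-)_+$ over balls of a prescribed radius. Theorems 2 and 3 of \cite{BMRR} assert that
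\begin{equation}\label{eq:old}
c_{LS}(\ps)=\widetilde O\big(\sigma^2+d'^2K\log\kappa\;e^{LB^2d'^2\log^2\kappa}\big),\qquad
c_{LS}(\ps)=O\big(\sigma^2+K^4d'^2\kappa^{20K^2d'}\big),
\end{equation}
the second for uniform $p$ and $K,\kappa>1$. No bound in these parameters alone can hold.

\begin{proposition}\label{prop:tori}
Let $d'\ge3$ and let $p$ be uniform on the product of circles $S^1(r)\times S^1(\eps)^{d'-1}\subset\R^{2d'}$. The hypotheses of \eqref{eq:old} hold with $K=2$, $\kappa=d'-1$ and $L=B=1$, but $c_{LS}(\ps)\ge2\sigma^2+r^2$.
\end{proposition}

The step that fails in \cite{BMRR} is the diameter bound in its appendix, which the same tori contradict. Let $r\to\infty$, first with $\eps=1$ and then with $\eps=r^{-1/(d'-1)}$. This shows that neither a reach bound nor a volume bound repairs \eqref{eq:old} by itself. We therefore keep track of both.

\section{Sharp Rates under the Manifold Hypothesis}\label{sec:main}
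Let $\II$ be the second fundamental form of a submanifold $M\subset\R^d$, and let $\vec H=\operatorname{tr}\II$ be its mean curvature vector. Throughout, $m=d'-1$, and $|S^k|$ is the volume of the unit $k$-sphere.

\begin{assumption}\label{as}
$M\subset\R^d$ is a smooth, closed, connected submanifold of dimension $d'\ge2$ with $\vol(M)\le V$, and
\begin{equation}\label{eq:curv}
|\vec H-\II(n,n)|\le m/\tau\qquad\text{for every unit tangent vector }n.
\end{equation}
The probability measure $p$ has a density with respect to $\vol_M$ whose logarithm is $B$-Lipschitz for the geodesic distance.
\end{assumption}

By compactness, every pair $(M,p)$ with $d'\ge2$ considered in \eqref{eq:old} satisfies Assumption~\ref{as} for some $V$ and $\tau$. Condition \eqref{eq:curv} is local, so distant parts of $M$ may come arbitrarily close to each other in $\R^d$. It can be checked in two ways.

\begin{proposition}\label{prop:suff}
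Condition \eqref{eq:curv} holds if $M$ has reach at least $\tau$. It also holds with $\tau=m/\sqrt{H^2+2K}$ if $\ric\succeq-K$ and $|\vec H|\le H$. Whenever it holds, $\vol(M)\ge|S^{d'}|\tau^{d'}$.
\end{proposition}

As in \cite[Lemma 1]{BMRR}, the noise is handled by the subadditivity of both constants under convolution. This applies because the intrinsic gradient is no longer than the ambient one.

\begin{lemma}[{\cite[Proposition 1.1]{WangWang}}]\label{lem:conv}
We have $c_{LS}(\ps)\le2\sigma^2+c_{LS}(p)$ and $c_P(\ps)\le\sigma^2+c_P(p)$.
\end{lemma}

\begin{definition}\label{def}
For $V\ge|S^{d'}|\tau^{d'}$ set
\[
\ell=\frac{V}{|S^m|\tau^m},\qquad a=\frac{V-|S^{d'}|\tau^{d'}}{2|S^m|\tau^m},\qquad R=a+\frac{\pi\tau}2,\qquad w(t)=\cos^m\Big(\frac{(|t|-a)_+}{\tau}\Big)\quad(|t|\le R).
\]
For $B\ge0$ and $|s|<R$ let
\[
\lambda_B(s)=\inf\left\{\frac{\int_s^R\phi'^2\,we^{Bt}dt}{\int_s^R\phi^2\,we^{Bt}dt}\;:\;\phi\not\equiv0\text{ Lipschitz on }[s,R],\ \phi(s)=0\right\},\qquad\lambda_B=\lambda_B(0).
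\]
\end{definition}

Here $\ell=\int_{-R}^Rw$ is the length of a round cylinder of radius $\tau$ and volume $V$. The capsule of the same radius and volume has a cylindrical part of length $2a$. Its cross-section at signed distance $t$ from the equator has area $|S^m|\tau^mw(t)$.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as}, for every $\sigma>0$ we have $c_P(\ps)\le\sigma^2+1/\lambda_B$ and
\[
c_{LS}(\ps)\le2\sigma^2+\frac{66}{\lambda_B}\le2\sigma^2+264\,\ell^2\exp\Big(\frac{B\ell}2+\frac{B^2\tau^2}{2(d'-1)}\Big).
\]
\end{theorem}

For comparison, the argument of \cite{BMRR}, run with the true diameter $D$, bounds $c_{LS}(p)$ by a multiple of $d'D^2\exp(O(d'D^2(K+L+B^2)))$. The bound of \cite{Calderon} grows like $\exp((K+L)D^2/8)$. In Theorem~\ref{thm:general} the parameter $L$ is absent, and the exponential factor comes only from the variation of the density. For uniform data that factor disappears and we obtain the exact constant.

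\begin{theorem}\label{thm:uniform}
Under Assumption~\ref{as} with $p$ uniform, for every $\sigma>0$,
\[
c_{LS}(\ps)\le2\sigma^2+\frac2{\lambda_0}\le2\sigma^2+\frac1\pi\left(\frac{V}{|S^{d'-1}|\,\tau^{d'-1}}\right)^2.
\]
\end{theorem}

A reach bound guarantees only $K$ of order $d'/\tau^2$, and $D$ can be as large as $\ell$. Even the sharp curvature--diameter bound on $c_P$ grows like $\exp(D\sqrt{Km}/2)$. Over our class that route thus gives a bound exponential in $d'\ell/\tau$, where Theorem~\ref{thm:uniform} gives $\ell^2/\pi$. The next result shows that our estimates describe the true worst case.

\begin{theorem}\label{thm:sharp}
Fix $d>d'\ge2$, $\tau>0$, $V\ge|S^{d'}|\tau^{d'}$ and $B\ge0$. Let $C_P(\sigma)$ and $C_{LS}(\sigma)$ be the suprema of $c_P(\ps)$ and $c_{LS}(\ps)$ under Assumption~\ref{as}.
\begin{enumerate}
\item If $B=0$, then $\lim_{\sigma\to0}C_{LS}(\sigma)=2/\lambda_0$, and for every $\sigma>0$,
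\[
2\sigma^2+\ell^2/6\le C_{LS}(\sigma)\le2\sigma^2+\ell^2/\pi.
\]
\item For every $B$, $\lim_{\sigma\to0}C_P(\sigma)=1/\lambda_B$ and $\liminf_{\sigma\to0}C_{LS}(\sigma)\ge2/\lambda_B$. If $Ba\ge2$, then $1/\lambda_B\ge e^{B\ell/2-B\tau}/(3B^2)$.
\end{enumerate}
The same holds if $M$ is restricted to convex hypersurfaces of $\R^{d'+1}\subset\R^d$ with reach at least $\tau$.
\end{theorem}

In particular, the coefficient of $B\ell$ in Theorem~\ref{thm:general} cannot be lowered. Since the examples are convex, assuming $\ric\succeq0$ in addition would not help. The upper bounds all come from the following geometric statement, in which $\per$ denotes perimeter in $M$.

\begin{theorem}\label{thm:iso}
Let $M$ satisfy Assumption~\ref{as}. For every Borel set $A\subset M$ and $t\in[-R,R]$,
\[
\frac{\vol(A)}{\vol(M)}=\frac1\ell\int_{-R}^tw\qquad\Longrightarrow\qquad\frac{\per(A)}{\vol(M)}\ge\frac{w(t)}\ell .
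\]
Moreover, the geodesic diameter of $M$ is at most $2R$, the diameter of the capsule.
\end{theorem}

The diameter bound replaces the one in \cite{BMRR}, and is a sharp form of the packing estimate \cite[Lemma 2]{AamariLevrard}. To prove Theorem~\ref{thm:iso} we view the boundary of an isoperimetric region of $M$ as a submanifold of $\R^d$, and apply the area--mean curvature inequality of Chen and Almgren \cite{BYChen,Almgren}. Deducing an isoperimetric comparison from such an inequality is a scheme used by Kleiner \cite{Kleiner}. For surfaces, a comparison in terms of Gauss curvature and the shortest closed geodesic is due to Morgan, Hutchings and Howards \cite{MHH}.

\section{Multi-Resolution Langevin Sampling}\label{sec:multi}
The sampler of \cite{BMRR} also runs Langevin dynamics on downsampled data. Downsampling may destroy the reach, and even the manifold structure. As noted there, it does not increase the log-Sobolev constant.

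\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, let $\Pi:\R^d\to\R^k$ be $1$-Lipschitz, and let $\Pi(M)$ lie within distance $\rho$ of $x_0$. Put $c=2\sigma^2+66/\lambda_B$, or $c=2\sigma^2+\ell^2/\pi$ if $p$ is uniform. The Langevin diffusion for $(\Pi_\#p)_{\sigma^2}$, started from $\mathcal N(x_0,\sigma^2I_k)$, is within $\eps$ of its target in relative entropy once
\[
t\ge\frac c4\log\frac{\rho^2}{2\sigma^2\eps}.
\]
\end{corollary}

\section{Discussion}
For given dimension, volume and reach, the worst bottleneck is a long tube of the smallest permitted radius. For uniform data, the worst relaxation time is of the order of the time needed to diffuse along that tube.

The results have limits. The length $\ell$ can be exponentially large in $d'$, and by Theorem~\ref{thm:sharp} this cannot be avoided without further information. On a particular manifold of small diameter, a curvature--diameter bound may be better than ours. We treat the continuous diffusion with the exact score. Finally, for $B>0$ our upper and lower log-Sobolev bounds at small noise differ by a factor of $33$, and we do not know whether $66$ can be replaced by $2$.

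\appendix

\section{Geometric Prerequisites}
Let $\mu=\vol_M/\vol(M)$, and let $I(v)=\inf\{\per(A)/\vol(M):\mu(A)=v\}$ be the isoperimetric profile. We use the following classical facts. See \cite{Morgan}, \cite[Section 2]{Milman} and \cite{Ritore}; part (c) is an observation of Gromov.

\begin{theorem}\label{thm:gmt}
Let $M$ be a closed connected Riemannian manifold of dimension $d'\ge2$.
\begin{enumerate}
\item[(a)] $I$ is continuous on $[0,1]$ and positive on $(0,1)$, with $I(0)=0$ and $I(v)=I(1-v)$.
\item[(b)] For $0<v<1$ the infimum is attained by an open set $A$. Its boundary is the disjoint union of a smooth hypersurface $\Sigma$ and a closed set of Hausdorff dimension at most $d'-8$. The hypersurface has constant mean curvature $h$ (the sum of its principal curvatures), and $\per(A)=\mathcal H^m(\Sigma)$.
\item[(c)] If $x$ is a nearest point of $\partial A$ to some point of $M\setminus\partial A$, then $x\in\Sigma$.
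\end{enumerate}
\end{theorem}

Deform $A$ by a vector field supported near a point of $\Sigma$ and having nonzero flux through $\Sigma$. The first variation formulas give a smooth function $\psi$, defined near $v$, with
\begin{equation}\label{eq:barrier}
\psi\ge I,\qquad\psi(v)=I(v),\qquad\psi'(v)=h.
\end{equation}

The next lemma is the inequality of \cite{BYChen,Almgren}. We include the proof because our $\Sigma$ need not be closed.

\begin{lemma}\label{lem:almgren}
Let $\Sigma\subset\R^d$ be a smooth $k$-dimensional submanifold without boundary, $1\le k<d$, with $|\vec H_\Sigma|\le k\Lambda$. Suppose that $\langle\xi,\cdot\rangle$ attains a maximum on $\Sigma$ for almost every $\xi\in\R^d$. Then $\Lambda^k\mathcal H^k(\Sigma)\ge|S^k|$.
\end{lemma}

\begin{proof}
The map $(x,\xi)\mapsto\xi$ from the normal bundle of $\Sigma$ to $\R^d$ has Jacobian $|\det\langle\II_\Sigma,\xi\rangle|$. If $x$ maximizes $\langle\xi,\cdot\rangle$, then $\xi$ is normal at $x$ and $\langle\II_\Sigma,\xi\rangle\preceq0$. By the arithmetic--geometric mean inequality, the Jacobian at such a pair is at most $(\langle-\vec H_\Sigma,\xi\rangle_+/k)^k$. These pairs cover almost all of $\R^d$, so the area formula gives
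\[
1\le\int_\Sigma\int_{N_x\Sigma}\Big(\frac{\langle-\vec H_\Sigma,\xi\rangle_+}k\Big)^k\frac{e^{-|\xi|^2/2}}{(2\pi)^{d/2}}\,d\xi\,d\mathcal H^k(x)
\le\frac{\Lambda^k\mathcal H^k(\Sigma)}{(2\pi)^{(k+1)/2}}\int_0^\infty r^ke^{-r^2/2}dr
=\frac{\Lambda^k\mathcal H^k(\Sigma)}{|S^k|}.\qedhere
\]
\end{proof}

\section{The Model and its log-Sobolev Inequality}
Let $\nu$ be the probability measure on $(-R,R)$ with density $w/\ell$, and put
\[
b(t)=\frac{w'(t)}{w(t)}=-\operatorname{sgn}(t)\,\frac m\tau\tan\frac{(|t|-a)_+}\tau .
\]
Define the model profile $J$ on $[0,1]$ by $J(\nu(-R,t))=w(t)/\ell$. It is continuous, symmetric about $1/2$, and locally $C^{1,1}$ on $(0,1)$. At the point $\nu(-R,t)$ we have $J'=b(t)$ and, for $|t|\ne a$, $JJ''=b'(t)$. In particular,
\begin{equation}\label{eq:ode}
J'=G(J)\ \text{ on }(0,1/2],\qquad\text{where } G(y)=\frac m\tau\sqrt{(\ell y)^{-2/m}-1}\quad(0<y\le1/\ell).
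\end{equation}

\begin{lemma}\label{lem:explicit}
We have $\lambda_0\ge2\pi/\ell^2$ and $1/\lambda_B\le4\ell^2\exp(B\ell/2+B^2\tau^2/(2m))$. If $Ba\ge2$, then $1/\lambda_B\ge e^{B\ell/2-B\tau}/(3B^2)$.
\end{lemma}

\begin{proof}
For the first claim we compare $J$ with the standard Gaussian isoperimetric profile $I_\gamma$; for the sphere, see \cite{BartheMaurey}. Recall that $I_\gamma I_\gamma''=-1$ and $\max I_\gamma=I_\gamma(1/2)=(2\pi)^{-1/2}$. Near $0$ we have $J(v)\asymp v^{m/(m+1)}$, so $J/I_\gamma\to\infty$ there. Hence $J/I_\gamma$ attains its minimum $c>0$ at some $v_0\in(0,1/2]$.

We claim that $c\ge\sqrt{2\pi}/\ell$. This is clear if $J(v_0)=1/\ell$. Otherwise $v_0<1/2$ and $J$ is smooth near $v_0$. Then $J''(v_0)\ge cI_\gamma''(v_0)$, so $-JJ''\le c^2$ at $v_0$. Since $-b'(t)$ is nondecreasing in $|t|$, the same bound holds almost everywhere on $[v_0,1-v_0]$. On this interval,
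\[
J''\ge-c^2/J\ge-c/I_\gamma=cI_\gamma''.
\]
Thus $J-cI_\gamma$ is convex and nonnegative there, and it vanishes at both ends. It therefore vanishes at $1/2$, which proves the claim.

The increasing map that sends $\mathcal N(0,1)$ to $\nu$ has derivative at most $\sup I_\gamma/J\le\ell/\sqrt{2\pi}$. The Gaussian Poincar\'e inequality gives $c_P(\nu)\le\ell^2/(2\pi)$. Applying this to odd functions gives $\lambda_0\ge2\pi/\ell^2$.

For the other claims let $P=we^{Bt}$ on $[0,R]$. Muckenhoupt's criterion \cite{Muck} states that
\[
S\le1/\lambda_B\le4S,\qquad S=\sup_{0<r<R}\int_r^RP\int_0^rP^{-1}.
\]
Let $\Omega=\max P=P(t_0)$, with $t_0\in[a,R)$. From $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we get $e^{Ba}\le\Omega\le e^{Ba+B^2\tau^2/(2m)}$. On $(a,R)$ we have $(\log P)''\le-m/\tau^2$. Hence $P(y)\le P(x)e^{-m(y-x)^2/(2\tau^2)}$ whenever $y\in[a,R)$ and $x$ lies between $t_0$ and $y$. With $\eta=\tau\sqrt{\pi/(2m)}$, this gives, for $r\ge t_0$,
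\[
\int_0^{t_0}P^{-1}\le a+\eta,\qquad\int_0^RP\le\Omega(a+2\eta),\qquad\int_r^RP\le\eta P(r),\qquad\int_{t_0}^rP^{-1}\le\frac\eta{P(r)}.
\]
Treating $r\le t_0$ and $r>t_0$ separately, we obtain $S\le2\Omega(a+\eta)^2$. The Wallis bounds $\sqrt{2\pi/(m+1)}\le\int_{-\pi/2}^{\pi/2}\cos^m\le2$ give $2a+\sqrt2\,\eta\le\ell\le2a+2\tau$. So $S\le\Omega\ell^2$ and $a\le\ell/2$, which proves the upper bound.

If $Ba\ge2$, take $r=1/B$. Then $\int_0^rP^{-1}=(1-e^{-1})/B$. Since $(\log P)'\le B$, we also have $\int_r^RP\ge\int_{t_0-1/B}^{t_0}P\ge\Omega(1-e^{-1})/B$. Thus $S\ge\Omega/(3B^2)$, and $\Omega\ge e^{Ba}\ge e^{B\ell/2-B\tau}$.
\end{proof}

The next lemma applies the two-point maximum principle of Andrews and Clutterbuck \cite{AC} to the logarithm of an extremal function of the kind studied by Rothaus \cite{Rothaus}.

\begin{lemma}\label{lem:1d}
If $U$ is $B$-Lipschitz on $[-R,R]$, then the probability measure $\tilde\nu\propto e^U\nu$ satisfies $c_{LS}(\tilde\nu)\le2/\lambda_B$.
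\end{lemma}

\begin{proof}
The function $b$ is odd, and it is concave on $[0,R)$. Therefore
\begin{equation}\label{eq:modulus}
b(y)-b(x)\le2b\big(\tfrac{y-x}2\big)\qquad(-R<x<y<R).
\end{equation}
For $x\le0\le y$ this is midpoint concavity. For $0\le x<y$, concavity and $b(0)=0$ give $b(y)-b(x)\le b(y-x)\le2b(\frac{y-x}2)$. The remaining case is symmetric.

By approximation we may assume that $U$ is smooth, and replace $\tilde\nu$ by its normalized restriction to $[-r,r]$ with $r<R$. Put $\beta=b+U'$. Let $\lambda$ be the lowest eigenvalue of
\[
\phi''+(b+B)\phi'=-\lambda\phi\ \text{ on }[0,r],\qquad\phi(0)=\phi'(r)=0,
\]
with eigenfunction $\phi\in C^2[0,r]$ positive on $(0,r]$. Since $(we^{Bt}\phi')'<0$ on $(0,r]$, we have $\phi'>0$ on $[0,r)$. Extending $\phi$ by a constant to $[0,R]$ shows that $\lambda\ge\lambda_B$.

\emph{An extremal function.} Suppose that the log-Sobolev inequality fails with some constant $c>0$. It suffices to show that $c\le2/\lambda$. By assumption,
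\[
\delta=\sup\Big\{\int f^2\log f^2\,d\tilde\nu-c\int f'^2d\tilde\nu\;:\;f\in H^1,\ \int f^2d\tilde\nu=1\Big\}>0.
\]
The first integral is at most $\log\|f\|_\infty^2\le C+\log(1+\int f'^2d\tilde\nu)$, with $C$ independent of $f$. A maximizing sequence is thus bounded in $H^1$ and has a uniformly convergent subsequence. So there is a maximizer $f\ge0$, which is nonconstant because $\delta>0$. It is $C^2$ and satisfies
\[
-c(f''+\beta f')=f\log f^2-\delta f,\qquad f'(\pm r)=0.
\]
At a zero of $f$ we would also have $f'=0$, and Osgood's uniqueness theorem would force $f\equiv0$. Hence $f>0$, and $u=\log f-\delta/2$ is a nonconstant solution of
\begin{equation}\label{eq:EL}
u''+\beta u'+u'^2=-\tfrac2c\,u,\qquad u'(\pm r)=0.
\end{equation}

\emph{Two-point comparison.} For $\eps\ge0$ put
\[
Q_\eps=\sup_{-r\le x<y\le r}\frac{|u(y)-u(x)|}{2\phi(\frac{y-x}2)+2\eps}.
\]
Then $0<Q_0<\infty$ because $\phi'(0)>0$, and $Q_\eps\uparrow Q_0$ as $\eps\downarrow0$. For $\eps>0$ the supremum is attained at some $x<y$. Write $z=(y-x)/2$. Reflecting the interval and $U$ if necessary, we may assume that $u(y)>u(x)$. The function
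\[
Z(x',y')=u(y')-u(x')-2Q_\eps\big(\phi(\tfrac{y'-x'}2)+\eps\big)
\]
then attains its maximum, $0$, at $(x,y)$.

If $y=r$, then $0\le\partial_{y'}Z=-Q_\eps\phi'(z)$, which forces $z=r$. Likewise $x=-r$ forces $z=r$. So either both points are interior or $(x,y)=(-r,r)$. In both cases $u'(x)=u'(y)=Q_\eps\phi'(z)$. The function $t\mapsto Z(x+t,y-t)$, for small $t\ge0$, therefore has a maximum with zero derivative at $t=0$. This gives $u''(y)-u''(x)\le2Q_\eps\phi''(z)$.

Subtract \eqref{eq:EL} at $x$ from \eqref{eq:EL} at $y$. The quadratic terms cancel, and \eqref{eq:modulus} gives
\[
-\tfrac2c\,\big(u(y)-u(x)\big)\le2Q_\eps\big(\phi''(z)+(b(z)+B)\phi'(z)\big)=-2Q_\eps\lambda\phi(z).
\]
Since $u(y)-u(x)\le2Q_0\phi(z)$, we conclude that $2/c\ge\lambda Q_\eps/Q_0$. Now let $\eps\to0$.
\end{proof}

\section{Proofs from Section 3}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
The vector $\vec H-\II(n,n)$ is the sum of $\II(e_i,e_i)$ over an orthonormal basis of $n^\perp\subset T_xM$. If the reach is at least $\tau$, each of these $m$ terms has norm at most $1/\tau$ \cite[Proposition 6.1]{NSW}.

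For the second claim, the Gauss equation gives $\ric(n,n)\le\langle\vec H,\II(n,n)\rangle-|\II(n,n)|^2$. Hence $|\vec H-\II(n,n)|^2\le|\vec H|^2-2\ric(n,n)\le H^2+2K$.

Finally, summing $\vec H-\II(n,n)$ over an orthonormal basis of $T_xM$ gives $m\vec H$. So \eqref{eq:curv} implies $|\vec H|\le d'/\tau$, and Lemma~\ref{lem:almgren} with $\Sigma=M$ gives the volume bound.
\end{proof}

\begin{proof}[Proof of the isoperimetric inequality in Theorem~\ref{thm:iso}]
We must show that $I\ge J$. For $0<v<1$, let $A$, $\Sigma$ and $h$ be as in Theorem~\ref{thm:gmt}.

\emph{Step 1: if $I(v)<1/\ell$, then $|h|\ge G(I(v))>0$.} The set $\partial A$ is null in $M$, so the part of the $d$-dimensional normal bundle of $M$ lying over $\partial A$ is null. Its image under the smooth map $(x,\xi)\mapsto\xi$ is null in $\R^d$.

Take $\xi$ outside this image, and let $x$ maximize $\langle\xi,\cdot\rangle$ on the compact set $\partial A$. Then $x$ is a regular point of $\langle\xi,\cdot\rangle$ on $M$. So the open set $\{y\in M:\langle\xi,y\rangle>\langle\xi,x\rangle\}$, which misses $\partial A$, contains a geodesic ball with $x$ on its boundary. By Theorem~\ref{thm:gmt}(c), $x\in\Sigma$. Thus Lemma~\ref{lem:almgren} applies to $\Sigma$.

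Let $n$ be the outer unit normal of $\Sigma$ in $M$. The mean curvature vector of $\Sigma$ in $\R^d$ is the orthogonal sum of $-hn$ and $\vec H-\II(n,n)$. By \eqref{eq:curv} we may take $\Lambda^2=\tau^{-2}+h^2/m^2$, and we obtain
\[
I(v)\ge\frac{\mathcal H^m(\Sigma)}V\ge\frac1\ell\Big(1+\frac{\tau^2h^2}{m^2}\Big)^{-m/2}.
\]
This rearranges to the claim.

\emph{Step 2: if also $v<1/2$, then $h>0$.} Suppose that $h<0$. By \eqref{eq:barrier}, $I$ drops below $I(v)=I(1-v)$ just to the right of $v$. Its minimum on $[v,1-v]$ is then attained at an interior point $v'$, with $I(v')<1/\ell$. The barrier \eqref{eq:barrier} at $v'$ has a local minimum there. So the minimizer of measure $v'$ has zero mean curvature, contradicting Step 1.

\emph{Step 3: comparison.} Suppose that $J(v_1)>I(v_1)$ for some $v_1<1/2$, and let $v$ maximize $J-I$ on $[0,v_1]$. Then $v>0$ and $I(v)<J(v)\le1/\ell$. Since $G$ is strictly decreasing, Steps 1 and 2 and \eqref{eq:ode} give $h\ge G(I(v))>G(J(v))=J'(v)$. By \eqref{eq:barrier}, for small $\eps>0$,
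\[
(J-I)(v-\eps)\ge(J-\psi)(v-\eps)>(J-I)(v),
\]
a contradiction. So $I\ge J$ on $[0,1/2)$, and hence on $[0,1]$ by continuity and symmetry.
\end{proof}

We pass from sets to functions by rearrangement, in the manner of B\'erard and Meyer \cite{BerardMeyer}.

\begin{lemma}\label{lem:rearr}
Let $g$ be Lipschitz on $M$. Let $g^*$ be a nondecreasing function on $(-R,R)$ whose law under $\nu$ is the law of $g$ under $\mu$. Then $\lip(g^*)\le\lip(g)$, and for every $k\ge0$,
\[
\int\big((g^*)'-k|g^*|\big)_+^2\,d\nu\le\int\big(|\nabla g|-k|g|\big)_+^2\,d\mu.
\]
\end{lemma}

\begin{proof}
For $s<t$ let $E=\{g^*(s)<g<g^*(t)\}$, so that $\mu(E)\le\nu(s,t)$. If $g^*(s)<y<g^*(t)$, then $\mu\{g\le y\}=\nu(-R,t_y)$ for some $t_y\in[s,t]$. The coarea formula and $I\ge J$ give
\begin{equation}\label{eq:coarea}
\big(g^*(t)-g^*(s)\big)\min_{[s,t]}\frac w\ell\le\int_E|\nabla g|\,d\mu.
\end{equation}
The right side is at most $\lip(g)\,\nu(s,t)$. Applying this on fine subdivisions proves the first claim.

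Let $\Gamma(t)=\int_{\{g<g^*(t)\}}(|\nabla g|-k|g|)_+^2d\mu$, a nondecreasing function. By Cauchy--Schwarz, the right side of \eqref{eq:coarea} is at most
\[
k\max_{[s,t]}|g^*|\;\nu(s,t)+\nu(s,t)^{1/2}\big(\Gamma(t)-\Gamma(s)\big)^{1/2}.
\]
Divide by $t-s$ and let $t\downarrow s$. This gives $((g^*)'-k|g^*|)_+^2\,w/\ell\le\Gamma'$ almost everywhere. Integration finishes the proof.
\end{proof}

Take $g$ to be the distance from a point. Then $g^*$ is $1$-Lipschitz on an interval of length $2R$, so the oscillation of $g$ is at most $2R$. This is the diameter bound in Theorem~\ref{thm:iso}.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Lemma~\ref{lem:1d} with $U=0$ and Lemma~\ref{lem:rearr} with $k=0$ give
\[
\ent_\mu(g^2)=\ent_\nu\big((g^*)^2\big)\le\frac2{\lambda_0}\int\big((g^*)'\big)^2d\nu\le\frac2{\lambda_0}\int|\nabla g|^2d\mu.
\]
Now apply Lemmas~\ref{lem:conv} and~\ref{lem:explicit}.
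\end{proof}

For nonuniform $p$ we need two more lemmas. The first is an analogue of the Faber--Krahn inequality with drift of Hamel, Nadirashvili and Russ \cite{HNR}. Its support condition is in terms of $\mu$, while its conclusion is in terms of $p$.

\begin{lemma}\label{lem:FK}
Let $|s|<R$, and let $u\ge0$ be Lipschitz on $M$ with $\mu\{u>0\}\le\nu(s,R)$. Then $\int|\nabla u|^2dp\ge\lambda_B(s)\int u^2dp$.
\end{lemma}

\begin{proof}
Write $dp=e^Ud\mu$ and $g=ue^{U/2}$. Then $(|\nabla g|-\frac B2g)_+\le e^{U/2}|\nabla u|$ almost everywhere, and $g^*$ vanishes on $(-R,s]$. Define
\[
\phi(t)=\int_s^t\Big((g^*)'(x)-\frac B2g^*(x)\Big)_+e^{-Bx/2}dx.
\]
Dropping the positive part shows that $\phi(t)\ge g^*(t)e^{-Bt/2}\ge0$ for $t\ge s$. By Lemma~\ref{lem:rearr} with $k=B/2$,
\[
\int|\nabla u|^2dp\ge\int_s^R\phi'^2e^{Bt}d\nu\ge\lambda_B(s)\int_s^R\phi^2e^{Bt}d\nu\ge\lambda_B(s)\int(g^*)^2d\nu=\lambda_B(s)\int u^2dp.\qedhere
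\]
\end{proof}

The second lemma applies this on both sides of a level set. That removes any need to compare $p$ with $\mu$.

\begin{lemma}\label{lem:cap}
Let $u:M\to[0,1]$ be Lipschitz, with $p\{u=0\}\ge1/2$ and $p\{u=1\}=\eps>0$. Then
\[
\int|\nabla u|^2dp\ge\frac{\lambda_B}8\,\eps\log\frac e\eps.
\]
\end{lemma}

\begin{proof}
Choose $s\in(-R,R)$ with $\mu\{u>1/2\}=\nu(s,R)$. Then $\mu\{u<1/2\}\le\nu(-s,R)$. Lemma~\ref{lem:FK}, applied to $(u-1/2)_+$ and $(1/2-u)_+$, gives
\[
\int|\nabla u|^2dp\ge\frac\eps4\lambda_B(s)+\frac18\lambda_B(-s).
\]
Let $\tilde\nu\propto e^{B|t-s|}\nu$ and $\theta=\tilde\nu(s,R)$. By Lemma~\ref{lem:1d}, $c_{LS}(\tilde\nu)\le2/\lambda_B$, and so $c_P(\tilde\nu)\le1/\lambda_B$.

If $\phi$ vanishes on $(-R,s]$, Jensen's inequality gives $\ent_{\tilde\nu}(\phi^2)\ge\log(1/\theta)\int\phi^2d\tilde\nu$. Hence $\lambda_B(s)\ge\frac12\lambda_B\log(1/\theta)$. If $\phi$ vanishes on $[s,R)$, Cauchy--Schwarz gives $\var_{\tilde\nu}(\phi)\ge\theta\int\phi^2d\tilde\nu$. After the reflection $t\mapsto-t$, this yields $\lambda_B(-s)\ge\theta\lambda_B$. Therefore
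\[
\int|\nabla u|^2dp\ge\frac{\lambda_B}8\Big(\eps\log\frac1\theta+\theta\Big),
\]
and the right side is smallest at $\theta=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemmas~\ref{lem:conv} and~\ref{lem:explicit}, it suffices to show that $c_P(p)\le1/\lambda_B$ and $c_{LS}(p)\le66/\lambda_B$. Let $f$ be Lipschitz and nonconstant.

Let $k$ be a median of $f$ under $\mu$. Lemma~\ref{lem:FK} with $s=0$ applies to both $(f-k)_+$ and $(f-k)_-$. Hence $\var_p(f)\le\int(f-k)^2dp\le\lambda_B^{-1}\int|\nabla f|^2dp$.

For the entropy we follow the capacity argument of Barthe and Roberto \cite{BartheRoberto}, which uses Maz'ya's truncation method. Now let $k$ be a median of $f$ under $p$, and put
\[
F=f-k,\qquad\zeta=\log\Big(1+\frac{e^2F^2}{\int F^2dp}\Big).
\]
Rothaus' lemma \cite[Lemma 5.1.4]{BGL} is the first inequality in
\[
\ent_p(f^2)\le\ent_p(F^2)+2\int F^2dp\le\int F^2\zeta\,dp.
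\]
If $p(E)=\eps\in(0,1/2]$, Jensen's inequality gives
\[
\int_E\zeta\,dp\le\eps\log(1+e^2/\eps)\le\tfrac53\,\eps\log(e/\eps).
\]
The last step uses $\log(e+\eps/e)\le\log3\le\frac23\log(2e)$.

Let $u$ be $F_+$ or $F_-$, and let $y>0$. Take $E=\{u\ge y\}$, and apply Lemma~\ref{lem:cap} to $\min\{1,\frac3{2y}(u-y/3)_+\}$. We get
\[
\int_{\{u\ge y\}}\zeta\,dp\le\frac53\cdot\frac8{\lambda_B}\cdot\frac9{4y^2}\int_{\{y/3<u<y\}}|\nabla u|^2dp,
\]
which also holds when $p(E)=0$. Integrating against $2y\,dy$ gives $\int u^2\zeta\,dp\le60\log3\cdot\lambda_B^{-1}\int|\nabla u|^2dp$. Add the bounds for $F_+$ and $F_-$, and note that $60\log3<66$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds are Theorems~\ref{thm:general} and~\ref{thm:uniform}, and the estimate of $1/\lambda_B$ is in Lemma~\ref{lem:explicit}. For the lower bounds, first note that for fixed $(M,p)$,
\begin{equation}\label{eq:lsc}
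\liminf_{\sigma\to0}c_P(\ps)\ge c_P(p).
\end{equation}
Indeed, a smooth function on $M$ extends to a function in $C_c^\infty(\R^d)$ whose normal derivatives vanish on $M$, and $\ps\to p$ weakly.

The capsule is only $C^{1,1}$, so we smooth it. If $a=0$ it is a round sphere, which we take as $M_\eps$. Otherwise let $\alpha(t)=\operatorname{sgn}(t)(|t|-a)_+/\tau$, and let $\alpha_\eps$ be its convolution with an even mollifier supported in $(-\eps,\eps)$, where $\eps<\min(a,\tau)/2$. Then $\alpha_\eps$ is odd, $0\le\alpha_\eps'\le1/\tau$, and $\alpha_\eps=\alpha$ near $0$ and near $\pm R$. Put
\[
x(t)=\int_0^t\cos\alpha_\eps,\qquad r(t)=\int_t^R\sin\alpha_\eps,\qquad M_\eps=\{(x(t),r(t)\omega):|t|\le R,\ \omega\in S^m\}.
\]
This is a smooth closed convex hypersurface, spherical near its poles, and $t$ is arclength along its meridians. Its principal curvatures are $\alpha_\eps'$ and $\cos\alpha_\eps/r$. Both are at most $1/\tau$, because $r(t)\ge\tau\int_t^R\alpha_\eps'\sin\alpha_\eps=\tau\cos\alpha_\eps(t)$ for $t\ge0$. By Blaschke's rolling theorem a ball of radius $\tau$ rolls freely inside $M_\eps$, so the reach is at least $\tau$.

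As $\eps\to0$ we have $r^m\to\tau^mw$ uniformly, and so $\vol(M_\eps)\to V$. Deleting a central slice of length $o(1)$ from the cylindrical part makes the volume at most $V$.

Give $M_\eps$ the probability measure $p_\eps\propto e^{B|t|}\vol$, which satisfies Assumption~\ref{as}. The law of $t$ converges in total variation to the probability measure proportional to $e^{B|t|}\nu$. Testing with odd extensions of the functions $\phi$ in Definition~\ref{def} gives $\liminf_{\eps\to0}c_P(p_\eps)\ge1/\lambda_B$. Together with \eqref{eq:lsc} and $c_{LS}\ge2c_P$, this proves the statements about $\sigma\to0$.

If $B=0$, the limiting law of the axial coordinate $x$ has density $w/(\ell\cos\alpha)=\cos^{m-1}(\alpha)/\ell\le1/\ell$. Its variance is therefore at least $\ell^2/12$. Testing the smoothed measures with this coordinate gives $C_{LS}(\sigma)\ge2C_P(\sigma)\ge2\sigma^2+\ell^2/6$.
\end{proof}

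\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:tori}]
The torus is flat and the density is constant, so the hypotheses hold, and the function averaged in $\kappa$ is identically $d'-1$. The first coordinate has variance $\sigma^2+r^2/2$ under $\ps$. Hence $c_{LS}(\ps)\ge2c_P(\ps)\ge2\sigma^2+r^2$.
\end{proof}

Confining $M$ to a fixed ball does not restore \eqref{eq:old}. Replace $S^1(r)$ by a smooth simple closed curve of length $2\pi r$ in the unit disc. The intrinsic geometry is unchanged, so $c_P(p)\ge r^2$, and \eqref{eq:lsc} gives $\liminf_{\sigma\to0}c_{LS}(\ps)\ge2r^2$.

\begin{proof}[Proof of Corollary~\ref{cor}]
For smooth $f$ we have $|\nabla(f\circ\Pi)|\le|\nabla f|\circ\Pi$ almost everywhere on $M$, so $c_{LS}(\Pi_\#p)\le c_{LS}(p)$. The bounds on $c_{LS}(p)$ proved above and subadditivity under convolution give $c_{LS}((\Pi_\#p)_{\sigma^2})\le c$. By convexity of relative entropy, its initial value is at most $\int|x_0-\Pi(y)|^2dp(y)/(2\sigma^2)\le\rho^2/(2\sigma^2)$. Now apply \eqref{eq:decay}.
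\end{proof}

\end{document}
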